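\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Minimum Cut Oracle for Undirected Planar Graphs\\with Vertex Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that every undirected planar graph with $n$ vertices, and with
arbitrary positive capacities on its vertices and edges, has a data structure
of size $n\log^{O(1)}n$ that returns the exact value of the maximum flow
between any two vertices in $\log^{O(1)}n$ time. As usual, the source and the
sink are not limited by their own capacities.

When only the edges have capacities, the Gomory--Hu tree gives such a
structure. With vertex capacities a planar graph may have $\Theta(n^2)$
different flow values, so no tree can hold them. Our proof shows that minimum
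cuts either cross rarely, in which case the graph can be split, or many of
their terminals lie on one shortest path, in which case their values can be
compressed. The structure is built in polynomial time. We do not obtain a
near-linear construction, and the exponents of the logarithms are large.
\end{abstract}

\section{Introduction}

One often needs the maximum flow in a single network for many choices of the
source and the sink. Gomory and Hu~\cite{GH61} showed that in an undirected
graph with edge capacities all these values fit in one weighted tree. For
planar graphs, Borradaile, Sankowski and Wulff-Nilsen~\cite{BSW15} construct
this tree in near-linear time.

We study the version in which the vertices have capacities as well. Let
$\kappa(s,t)$ be the value of the maximum flow from $s$ to $t$, subject to the
capacities of the edges and of all vertices other than $s$ and $t$. This is
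also the least capacity of a set of edges and vertices, not including $s$ and
$t$, whose removal separates $s$ from $t$. With unit capacities it is the
number of internally disjoint paths between $s$ and $t$.

For one pair of vertices in a planar graph, vertex capacities are well
understood. Khuller and Naor~\cite{KN94} described the minimum cut as a
shortest cycle in a supergraph of the dual. Kaplan and Nussbaum~\cite{KN09}
found the flow itself in $O(n\log n)$ time, by replacing each vertex other than
$s$ and $t$ with a cycle. In both constructions the new graph depends on the
pair, so they do not give a tree for all pairs.

A tree does exist if the flow is also limited by the capacities of $s$ and $t$,
see Granot and Hassin~\cite{GH86} and Zhang, Liang and Jiang~\cite{ZLJ06}. For
$\kappa$ there is none~\cite{B95}, and planarity does not help. For example,
take two vertices $a$ and $b$ of infinite capacity, both adjacent to vertices
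$s_1,\dots,s_k,t_1,\dots,t_k$ of capacity $1$. Give the edge $s_ib$ capacity
$1+i$, the edge $t_ja$ capacity $1+kj$, and the other edges infinite capacity.
Then $\kappa(s_i,t_j)=2k+i+kj$, so this planar graph has $k^2$ different flow
values.

It remains possible that the values fit in a small data structure, called an
\emph{oracle}. Pettie, Saranurak and Yin~\cite{PSY22} proved that general
graphs need $\Omega(n^2)$ bits. For unit capacities they gave an oracle whose
size is near-linear in the number of edges, see also Nutov~\cite{N26}. This
relies on the fact that a minimum cut has no more elements than the degree of a
terminal, which fails for general capacities. For planar graphs with edge
capacities there are also dynamic structures~\cite{INSW11,FGMPP26}, and
Karczmarz~\cite{K24} gave a subquadratic oracle for the directed case, whose
query time is a power of $n$. To our knowledge, no exact oracle with
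polylogarithmic query time and size $O(n^{2-\epsilon})$ was known for planar
graphs with general vertex capacities.

In this paper we give an exact oracle of size $n\log^{O(1)}n$ and query time
$\log^{O(1)}n$ for undirected planar graphs. There is no restriction on the
degrees or on the size of the capacities. The oracle returns the value of the
cut, and its construction takes polynomial time.

The uncrossing argument of Gomory and Hu fails for two cuts only when one of
them contains a terminal of the other. If this is rare, then we split the graph
and recurse. If it is frequent, then we find a shortest path that contains many
terminals. In this way the problem reduces to cuts that pass through the first
vertex of a shortest path and have a terminal on that path. We solve this case
with tools that were developed for planar distances: multiple-source shortest
paths~\cite{K05}, sparse Monge matrices~\cite{GGK25}, and double
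covers~\cite{EN11}. The idea of following a path through nested pieces by its
last vertex in each piece is from Charalampopoulos et al.~\cite{CGMW19}.
Classifying detours by where they leave and rejoin a shortest path is standard
for distances under a vertex failure, see~\cite{BLM12}.

The paper is organized as follows. Section~\ref{sec:pre} restates the problem
in terms of cycles. Section~\ref{sec:disc} gives a data structure for paths
that must pass on a given side of a query vertex, and Section~\ref{sec:pin}
uses it for cycles through a fixed vertex. Section~\ref{sec:split} proves the
two alternatives described above, and Section~\ref{sec:oracle} builds the
oracle from them.

\section{Preliminaries} \label{sec:pre}

Let $G$ be a simple connected undirected plane graph with $n$ vertices and
positive capacities $c$. We replace infinite capacities by a number larger than
the sum of the finite ones. We measure size in words. A word holds $O(\log n)$
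bits or one real number, and queries only add, subtract and compare real
numbers.

Define a plane graph $H$ with a vertex for every vertex and every face of $G$.
For each edge $e$ of $G$, join the faces on its two sides by an edge of length
$c(e)$. For each occurrence of a vertex $v$ on a face, join $v$ to that face by
an edge of length $c(v)/2$. A cycle \emph{separates} $s$ from $t$ if it contains
neither of them and they lie on different sides of it.

\begin{lemma} \cite{KN94} \label{lem:kn}
The value $\kappa(s,t)$ is the length of the shortest cycle of $H$ that
separates $s$ from $t$.
\end{lemma}

From now on $H$ is any plane graph with positive edge lengths $\ell$, and we
take Lemma~\ref{lem:kn} as the definition of $\kappa$, with value $\infty$ if
there is no such cycle. We write $|H|$ for the number of vertices and edges,
which is always polynomial in $n$. We perturb the lengths infinitesimally so
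that different sets of edges have different lengths. The perturbation is used
only in the construction, and the stored numbers are the unperturbed ones. The
shortest separating cycle is now unique. We denote it by $C(s,t)$ and call $s$
and $t$ its \emph{terminals}.

Suppose that a set of edges has even degree at every vertex, does not touch $s$
or $t$, and is crossed an odd number of times by some curve from $s$ to $t$.
Then it contains a separating cycle, so its length is at least $\kappa(s,t)$.
For a set $X$ of faces, let $\partial X$ be the set of edges with exactly one
side in $X$. It follows that the side of $C(s,t)$ that contains $s$ is the
unique minimizer of $\ell(\partial X)$ among the sets that contain all faces at
$s$ and no face at $t$. We use the standard inequalities
\begin{align}
\ell(\partial X)+\ell(\partial X') &\geq
  \ell(\partial(X\cap X'))+\ell(\partial(X\cup X')), \label{eq:sub}\\
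\ell(\partial X)+\ell(\partial X') &\geq
  \ell(\partial(X\setminus X'))+\ell(\partial(X'\setminus X)). \label{eq:posi}
\end{align}

\begin{lemma} \label{lem:iso}
For any two vertices of $C(s,t)$, the shortest path between them in
$H-\{s,t\}$ is contained in $C(s,t)$.
\end{lemma}
\begin{proof}
Otherwise the path has a subpath that meets the cycle only at its two ends, and
is shorter than both parts of the cycle between these ends. Together with one
of the two parts it forms a shorter separating cycle.
\end{proof}

The lemma has three consequences. The vertices of $C(s,t)$ are covered by two
shortest paths of $H-\{s,t\}$ that lie on the cycle. A shortest path of $H$
that avoids $s$ and $t$ meets $C(s,t)$ in at most one subpath. Finally, a cycle
$C(s,t)$ meets another such cycle, or any shortest path, in $O(1)$ subpaths.
Indeed, once we delete the terminals and one edge of each cycle, both consist of
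$O(1)$ shortest paths, and two shortest paths meet in at most one subpath.

Two cycles \emph{cross} if each side of one shares a face with each side of the
other. The next lemma is the argument of Gomory and Hu.

\begin{lemma} \label{lem:cross}
If neither of $C(s,t)$ and $C(s',t')$ contains a terminal of the other, then
they do not cross.
\end{lemma}
\begin{proof}
If each cycle separates both pairs, then the cycles are equal. So assume,
renaming if necessary, that the side $X$ of $C(s,t)$ containing $s$ contains
neither $s'$ nor $t'$. Let $X'$ be the side of $C(s',t')$ containing $s$. Then
$X\cap X'$ separates $s$ from $t$, and $X\cup X'$ separates $s'$ from $t'$. By
\eqref{eq:sub} and uniqueness, $X\cap X'=X$.
\end{proof}

An \emph{estimator} for $H$ is a data structure that, given two vertices $s$
and $t$, returns a number that is at least $\kappa(s,t)$. It \emph{answers} the
pair if it returns exactly $\kappa(s,t)$. A structure is \emph{small} if it has
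size $|H|\log^{O(1)}n$ and query time $\log^{O(1)}n$. The minimum of
$\log^{O(1)}n$ small estimators is a small estimator.

We pass to a subgraph $H'$ in the following \emph{reduced} form. Keep the
vertices whose degree in $H'$ is not $2$, and any $O(1)$ marked vertices. They
divide $H'$ into paths and cycles. On each of these that has further vertices,
keep one of them and suppress the rest. Then put an isolated vertex in each
face. Map every vertex of $H$ that was not kept to the vertex that represents
its path, cycle or face. A cycle of $H'$ separates two vertices if and only if
it separates their images. Hence an estimator for the reduced graph, together
with this map, is an estimator for $H$. If $C(s,t)\subseteq H'$, then $C(s,t)$
is also the shortest cycle that separates the images of $s$ and $t$.

\subsection{Sparse matrices}

The \emph{mixed differences} of a matrix $M$ are the numbers
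$M(i,j)+M(i+1,j+1)-M(i,j+1)-M(i+1,j)$. The matrix is \emph{Monge} if none of
them is positive. Let $\delta(M)$ be the number of nonzero mixed differences.
It does not increase when we delete or repeat rows or columns, or add a
constant to a row or a column. In a Monge matrix the position of the first
minimum of a row is nondecreasing in the row.

\begin{lemma} \label{lem:mat}
\begin{enumerate}
\item[(a)] Given access to the first row and the first column of $M$, a
structure of size $O(1+\delta(M)\log n)$ returns any entry in $O(\log^2 n)$
time.
\item[(b)] Let $M$ be a matrix of finite distances in a connected plane
directed graph with $N$ arcs, whose rows and columns are vertices of the outer
face, in their order along it. Then $\delta(M)=O(N)$. If the rows and the
columns lie in disjoint intervals of the face, then $M$ is Monge, possibly
after reversing the rows.
\item[(c)] If $M$ and $M'$ are Monge, then their product
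$M''(i,j)=\min_x (M(i,x)+M'(x,j))$ is Monge, and
$\delta(M'')=O(\delta(M)+\delta(M'))$.
\item[(d)] Let $M$ and $M'$ have the same rows. Divide their columns into
consecutive blocks $J_1,J_2,\dots$ and $J'_1,J'_2,\dots$, and for any function
$f$ let
\[ M''(i,j)=\min_{x\in J_j,\ x'\in J'_j}\bigl(M(i,x)+f(x,x')+M'(i,x')\bigr). \]
Then $\delta(M'')\leq 2(\delta(M)+\delta(M'))$. If $M$ is Monge and $M'=0$,
then $M''$ is Monge.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The number $M(i,j)-M(i,1)-M(1,j)+M(1,1)$ is a sum of mixed differences over
a quadrant, which we get from a range tree.

(b) Add very long reverse arcs. Klein~\cite{K05} showed that the shortest path
tree changes by $O(N)$ arcs in total as its root moves around the face. Suppose
that the trees of two consecutive rows differ in $d$ arcs. Their common arcs
form $d+1$ trees, and on each of these the two distance functions differ by a
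constant. Disjoint trees do not interleave along the face, so these two rows
have $O(d)$ nonzero mixed differences. The Monge property is the usual exchange
of two paths that must meet.

(c) This is due to Gawrychowski, Gorbachev and Kociumaka~\cite{GGK25}.

(d) Suppose that from row $i$ to row $i+1$ the matrix $M$ changes by a constant
on $J_j\cup J_{j+1}$, and $M'$ changes by a constant on $J'_j\cup J'_{j+1}$.
Then the mixed difference of $M''$ at $(i,j)$ is zero. Each nonzero mixed
difference of $M$ or $M'$ prevents this for at most two values of $j$. For the
last claim, apply the Monge inequality to the columns that attain $M''(i+1,j)$
and $M''(i,j+1)$.
\end{proof}

\section{Paths around a vertex} \label{sec:disc}

A \emph{disc} is a plane graph $D$ whose outer face is bounded by a simple
cycle. We call the vertices of this cycle \emph{ports} and number them
$0,1,\dots,k$ in order, where $0$ and $k$ name the same vertex. The other
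vertices are \emph{inner}. We imagine one extra face, called a \emph{cell}, on
the outer side of each boundary edge.

For $p<q$, a \emph{$(p,q)$-region} is a set of bounded faces of $D$ together
with exactly the cells between $p$ and $q$. The boundaries of the
$(p,q)$-regions are the edge sets that have odd degree exactly at $p$ and $q$
(nowhere, if $p=0$ and $q=k$). Let $\lambda(p,q)$ be the least length of such a
boundary, which is the distance from $p$ to $q$. A vertex \emph{touches} a
region if one of its faces is in the region. For an inner vertex $t$, let
$\lambda_t(p,q)$ be the least boundary length of a $(p,q)$-region that $t$ does
not touch. We allow the two ports to be written in either order.

\begin{lemma} \label{lem:lam}
\begin{enumerate}
\item[(a)] If $p\leq p'<q\leq q'$, then
$\lambda_t(p,q)+\lambda_t(p',q')\geq\lambda_t(p,q')+\lambda_t(p',q)$.
This remains true if we omit $t$ from $\lambda_t(p,q')$ and from one of the two
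terms on the left.
\item[(b)] If $p\leq p'<q'\leq q$, then the optimal regions for
$\lambda(p',q')$ and for $\lambda_t(p',q')$ are contained in the optimal region
for $\lambda(p,q)$.
\item[(c)] If $p<q\leq p'<q'$, then the optimal regions for $\lambda(p,q)$ and
$\lambda(p',q')$ are disjoint.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b) apply \eqref{eq:sub} to the two optimal regions, and for (c)
apply \eqref{eq:posi}. In (b) and (c) the two new regions are feasible for the
same two problems, so by uniqueness they are the old ones.
\end{proof}

The next lemma is our main tool. One end of the path has fixed weights, and the
other end has weights that vary with the query.

\begin{lemma} \label{lem:sweep}
Let $D$ be a disc of size $N$, let $A$ and $B$ be disjoint intervals of
$\{0,\dots,k\}$, and let $f$ be a function on $A$. Let $W$ be a Monge matrix
with polynomially many rows, whose columns are $B$ in increasing or decreasing
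order. There is a structure of size $N\log^{O(1)}n$ that, given a row $i$ and
an inner vertex $t$, returns
\[ \min_{p\in A,\ q\in B}\bigl(f(p)+\lambda_t(p,q)+W(i,q)\bigr) \]
in $\log^{O(1)}n$ time, reading $O(1)$ entries of $W$.
\end{lemma}
\begin{proof}
By subdividing edges and adding inner vertices and very long edges, we may
assume that $D$ is a simple triangulation of the disc in which no inner edge
joins two ports. We may also assume that $f$ is positive. Outside $D$, add a
vertex $z_0$ with an arc of length $f(p)$ to each $p\in A$. For each $q\in B$
add a \emph{leaf}, entered by an arc of length $0$ from $q$. Fix a ray from a
boundary edge between $A$ and $B$ to infinity that meets no new arc.

Extend the ray by a curve to $t$, and call a walk \emph{odd} if it crosses the
resulting curve an odd number of times. The vertex $t$ does not touch a
$(p,q)$-region if and only if its boundary avoids $t$ and is odd. This boundary
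is the union of a path and cycles. So $\lambda_t(p,q)$ is the smaller of two
numbers: the length of the shortest odd walk from $p$ to $q$ in $D-t$, and the
length of the shortest even one plus that of the shortest odd closed walk. We
store the last length for each $t$. It remains to find the best walk of each
parity from $z_0$ to a leaf.

\emph{Pieces.} A \emph{border vertex} of a subgraph is one of its vertices that
has an edge outside the subgraph. We use the recursive division of Klein, Mozes
and Sommer~\cite{KMS13}. For a triangulation of the sphere of size $O(N)$, it
has a level for every power of two $r$ from a constant up to $O(N)$. This level
consists of $O(N/r)$ connected subgraphs that cover the edges, each with $O(r)$
edges and $O(\sqrt r)$ border vertices. Each of them is contained in a parent
on the next level, and the last level is the whole graph. We apply this to two
copies of $D$ glued along their boundary, and project the subgraphs to $D$. The
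projections have the same properties, and we call them \emph{pieces}. We also
make each inner vertex $t$ a piece, whose parent is a piece of the lowest level
that contains $t$.

A \emph{corner} of a piece is a maximal run of consecutive edges around a
border vertex that are not in the piece. A run does not pass over the outer
face, and we give a single vertex no corners. A piece of level $r$ has
$O(\sqrt r)$ corners. To see this, let $vx$ be the first edge of a corner at
$v$. Except for at most one corner at $v$, it is preceded by an edge $vw$ of
the piece. In the triangle $vwx$, either $w$ or $x$ is a border vertex. Since
$D$ is simple and planar, only $O(\sqrt r)$ triangles have two border vertices.

\emph{Covers.} For a piece $\Pi$, delete its vertices and everything that it
encloses. For each corner in the unbounded face of $\Pi$, add a new vertex with
outgoing arcs along the remaining edges of that corner. The resulting graph
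lies in the unbounded face of $\Pi$, which is an annulus because $\Pi$ is
connected. Let $D_\Pi$ be its preimage in the double cover of this annulus. It
is a plane directed graph. Over the outside of the disc, cut along the ray, the
cover has two sheets, which we number in the same way for all pieces. The cover
for the parent of $\Pi$ is then a restriction of the cover for $\Pi$.

The \emph{targets} of $D_\Pi$ are the leaves of the first sheet. They lie on
its outer face in the order of $B$. The \emph{starts} are the copies of $z_0$
and of the corner vertices. For a start $z$, let $e(\Pi,z,i)$ be the minimum,
over the targets $q$, of the distance from $z$ to $q$ plus $W(i,q)$. We need
these values for $\Pi=\{t\}$ and the two copies of $z_0$.

\emph{From a piece to its parent.} Let $\Pi'$ be the parent of $\Pi$, of level
$r$. Fix a start $z$ that reaches some target, and a shortest path tree from
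$z$. For row $i$, let $P_i$ be the tree path to the first optimal target $q$.
There are two cases.
\begin{itemize}
\item The port $q$ is not in $\Pi'$. Then $P_i$ leaves $\Pi'$ for the last time
through a corner of $\Pi'$, or it starts at $z_0$ and avoids $\Pi'$. So it ends
with a path of $D_{\Pi'}$ from a start $z'$. The value $e(\Pi,z,i)$ is the
length of the preceding part of $P_i$ plus $e(\Pi',z',i)$.
\item The port $q$ is in $\Pi'$. Let $Y_\Pi$ be the subgraph of $D_\Pi$ that
lies over the edges of $\Pi'$ and the arcs that join $\Pi'$ to $z_0$ and to the
leaves. Let $y$ be the last vertex of $P_i$ that lies over a border vertex of
$\Pi'$, or $z$ if there is none. The rest of $P_i$ is an optimal path from $y$
in $Y_\Pi$.
\end{itemize}
The targets below a vertex of the tree, or below a run of consecutive arcs at a
vertex, form $O(1)$ intervals among the reachable targets, by planarity. The
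ports of $\Pi'$ form $O(\sqrt r)$ intervals. Since $W$ is Monge, the target of
$P_i$ moves monotonically with $i$. Therefore the rows form $O(\sqrt r)$
intervals, on each of which the case, the vertex $z'$ or $y$, and the length of
the preceding part are constant. We store these intervals for each of the
$O(\sqrt r)$ starts.

The graph $Y_\Pi$ has $O(r)$ arcs, and we perturb it so that its shortest paths
are unique. For a row $i$, let each vertex that reaches a target point along
the shortest path to its first optimal target. These pointers form a forest. By
the same interval argument, the pointer of a vertex changes a number of times
that is linear in its degree. As in~\cite{K05}, we keep the forests of all rows
in a persistent dynamic tree, which returns the target of $y$ and the distance
to it.

Each piece thus takes $r\log^{O(1)}n$ words, which sums to $N\log^{O(1)}n$. A
query climbs through $O(\log N)$ pieces and ends with one query to a dynamic
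tree and one entry of $W$.
\end{proof}

We use the lemma with matrices whose rows are defined only on intervals of
columns. Any two of these intervals are equal or disjoint, and the rows with
the same interval form a Monge matrix. We sort the rows by their intervals, and
extend each row so that it grows by a very large constant with every step away
from its interval. The extended matrix is Monge, and the new entries are never
optimal.

In particular, take the rows to be the restrictions of one function $g$ on $B$
to disjoint intervals. With $O(\log n)$ such matrices we can minimize
$f(p)+\lambda_t(p,q)+g(q)$ over all $p\in A$ and all $q$ in an interval given
with the query. We call this an \emph{interval query}.

\section{Cycles through a fixed vertex} \label{sec:pin}

This section proves the following lemma.

\begin{lemma} \label{lem:pin}
Let $\sigma=(v_0,\dots,v_m)$ be a shortest path in $H$. There is a small
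estimator that answers every pair $s,t$ such that $C(s,t)$ contains $v_0$ and
at least one of $s$ and $t$ is on $\sigma$.
\end{lemma}

Cut the sphere open along $\sigma$. Delete $v_1,\dots,v_m$ and the edges of
$\sigma$, and let every other edge at $v_i$, for $i\geq1$, end at a port of its
own, of \emph{index} $i$. This port is \emph{left} or \emph{right} according to
its side of $\sigma$, and the ports of $v_m$ count as left. The vertex $v_0$ is
the port $0=k$, and under the name $0$ it counts as a left port of index $0$.
Add a port $b$ between the last left port and the first right port, and join
consecutive ports by \emph{long} edges, of length more than $2\ell(H)$. Add
further long edges to make the graph connected. We get a disc $D$ of size
$N=O(|H|)$. Its ports are, in order, the left ports by increasing index, $b$,
the right ports by decreasing index, and $k$.

For a port $p$ of index $i$, let $|p|$ be the distance from $v_0$ to $v_i$, and
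let $[p,q]=\bigl||p|-|q|\bigr|$. Since $\sigma$ is a shortest path,
$\lambda(p,q)\geq[p,q]$. Our estimator reports any value above $\ell(H)$ as
$\infty$, so expressions that use a long edge do no harm.

A \emph{dyadic interval} is a set of indices of the form
$\{a2^h,\dots,(a+1)2^h-1\}$, and $h$ is its \emph{height}. The \emph{ranges} of
an index $j$ are the maximal dyadic intervals that do not contain $j$. There is
at most one of each height. We say that a port is in an interval if its index
is.

\subsection{One terminal on the path}

Let $s=v_j$ with $j\geq1$, and let $t$ be outside $\sigma$. Let $p$ be a left
port of index less than $j$, and let $q$ and $q'$ be ports of index greater
than $j$. Define
\[
F(p)=|p|+\lambda_t(p,k),\qquad
F(p,q,q')=|p|+\lambda_t(p,q)+[q,q']+\lambda_t(q',k).
\]

\begin{lemma} \label{lem:form}
Every such value that is at most $\ell(H)$ is at least $\kappa(s,t)$. If
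$C(s,t)$ contains $v_0$, then one of these values equals $\kappa(s,t)$, either
for $H$ or for its mirror image.
\end{lemma}
\begin{proof}
Add modulo $2$ the boundaries and the subpaths of $\sigma$ that appear in the
expression. The result has even degrees and avoids $s$ and $t$. A curve in the
disc from $t$ to the left side of $s$ crosses the boundary that starts at $p$
an odd number of times, and the boundary that starts at $q'$ an even number of
times. This proves the first claim.

The cycle $C=C(s,t)$ meets $\sigma$ in a prefix and in at most one subpath
beyond $s$. Let $p$ be the port by which $C$ leaves the prefix, or $0$ if the
prefix is just $v_0$. After a reflection, $p$ is a left port. If there is no
second subpath, then the rest of $C$ bounds a $(p,k)$-region on the side of
$s$, so $\ell(C)\geq F(p)$. Otherwise let $q<q'$ be the ports at the ends of
the second subpath. The rest of $C$ consists of two paths that do not cross,
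and they do not join $q$ to $q'$ because $C$ is a single cycle. So they join
$p$ to $q$ and $q'$ to $k$. The region of the first is adjacent to $s$ on the
left, and the region of the second is adjacent to $s$ on the right. Both lie on
the side of $C$ that contains $s$, and hence $\ell(C)\geq F(p,q,q')$.
\end{proof}

We build the following structures for both $H$ and its mirror image. The
minimum of $F(p)$ is an interval query. For $F(p,q,q')$ with $q<q'$ we need one
more tool.

\paragraph{Detours on the left.}
For a dyadic interval $B$ with at least two left ports, let $R_B$ be the
optimal region for $\lambda$ between the first and the last of them. By
Lemma~\ref{lem:lam}, the regions $R_B$ of one height are disjoint, and $R_B$
contains the optimal regions for $\lambda(p,q)$ and $\lambda_t(p,q)$ whenever
$p$ and $q$ are left ports in $B$. If $t$ does not touch $R_B$, then
$\lambda_t(p,q)=\lambda(p,q)$ for these ports. Otherwise we can compute
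$\lambda_t(p,q)$ in a disc $D_B$, which consists of the edges incident to
$R_B$, closed by one very long edge. The discs $D_B$ of one height have total
size $O(N)$.

Let $I$ and $I'$ be ranges of $j$, before and after $j$ respectively. Let
$B(I,I')$ be the smallest dyadic interval that contains both. One of the two
ranges is a half of $B(I,I')$, and the other lies in the other half. Therefore,
for a fixed function $g$ on the left ports, a small structure returns
\begin{equation} \label{eq:detour}
\min\bigl\{\,|p|+\lambda_t(p,q)+g(q) \;:\; p\in I,\ q\in I' \text{ left ports}\,\bigr\}.
\end{equation}
If $t$ touches $R_{B(I,I')}$, this is an interval query in $D_{B(I,I')}$.
Otherwise the value does not depend on $t$, and we read it from a table.

We now distinguish three cases by the sides of $q$ and $q'$.

\paragraph{Both ports are left.}
Here $[q,q']=|q'|-|q|$. We return
\[
\min_{p,q}\bigl(|p|+\lambda_t(p,q)-|q|\bigr)+\min_{q'}\bigl(|q'|+\lambda_t(q',k)\bigr),
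\]
where $p$ and $q$ are left ports before and after $j$, and $q'$ is \emph{any}
left port. The first term is a minimum of values \eqref{eq:detour}, and the
second is stored for each $t$. The sum is at most every $F(p,q,q')$ of this
case. We check that it is at least one of the values of Lemma~\ref{lem:form}.
If the minimizers satisfy $q'\geq q$, then the sum is $F(p,q,q')$. If
$q'\leq p$, then it is at least $F(q')$, as the first term is nonnegative. If
$p<q'<q$, then Lemma~\ref{lem:lam}(a) gives
\begin{equation} \label{eq:swap}
\lambda_t(p,q)+\lambda_t(q',k)\geq\lambda_t(p,k)+[q,q'],
\end{equation}
so the sum is at least $F(p)$.

\paragraph{Both ports are right.}
Here $[q,q']=|q|-|q'|$. We return
\[
\min_{p,q}\bigl(|p|+\lambda_t(p,q)+|q|\bigr)+\min_{q'}\bigl(\lambda_t(q',k)-|q'|\bigr),
\]
where $p$ is a left port before $j$, $q'$ is a right port after $j$, and $q$ is
\emph{any} right port. Both terms are interval queries. If the minimizers
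satisfy $q\leq q'$, then the sum is $F(p,q,q')$. Otherwise it is at least
$F(p)$ by \eqref{eq:swap}.

\paragraph{The port $q$ is left and $q'$ is right.}
We try all $O(\log^3 n)$ choices of ranges of $j$ for $p$, $q$ and $q'$, and
find the exact minimum of $F(p,q,q')$ for each. If $q$ and $q'$ are in
different ranges, then $[q,q']=\pm(|q|-|q'|)$ with a known sign. The minimum is
then the sum of a value \eqref{eq:detour} and an interval query.

So let $p\in I$ and $q,q'\in I'$, and fix the heights of $I$ and $I'$. Let
$\tau$ be the shortest path in $D$ from $v_0$ to $b$. Its two sides, the
\emph{left side} and the \emph{right side}, are the optimal regions for
$\lambda(0,b)$ and $\lambda(b,k)$. There are three possibilities for $t$.

\emph{(i) The vertex $t$ is not on $\tau$ and touches $R_{B(I,I')}$.} Then all
faces at $t$ are on the left side, so $\lambda_t(q',k)=\lambda(q',k)$ by
Lemma~\ref{lem:lam}(b). We use \eqref{eq:detour} with
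$g(q)=\min_{q'\in I'}([q,q']+\lambda(q',k))$. This is a fixed function, since
$q$ and the height determine $I'$.

\emph{(ii) The vertex $t$ is not on $\tau$ and does not touch $R_{B(I,I')}$.}
Then $\lambda_t(p,q)=\lambda(p,q)$. Consider the matrix with a row for each
pair $(I,I')$, defined on the right ports $q'\in I'$ by
\[
W\bigl((I,I'),q'\bigr)=\min_{p\in I,\ q\in I'}\bigl(|p|+\lambda(p,q)+[q,q']\bigr).
\]
Fix $I'$, and order $q$ and $q'$ along $\sigma$. The matrix $[q,q']$ is Monge,
and its number of nonzero mixed differences is linear in the number of ports in
$I'$. By Lemma~\ref{lem:mat}(b)--(d), the rows of $W$ with this $I'$ form a
Monge matrix, and the values of $\delta$ for all $I'$ sum to $O(N)$. There are
$O(m)$ rows in total, so a small structure returns the entries of $W$. We apply
Lemma~\ref{lem:sweep} with $A=\{k\}$ and this matrix.

\emph{(iii) The vertex $t$ is on $\tau$.} Let $L$ be the subgraph formed by the
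edges incident to the left side. For $p<q\leq b$, the optimal region for
$\lambda_t(p,q)$ lies in the left side. Conversely, $t$ has a face on the right
side, so it does not touch the region of any path from $p$ to $q$ in $L-t$.
Hence $\lambda_t(p,q)$ is the distance in $L-t$. Let $\lambda'$ be the distance
in $L$ without the vertices of $\tau$ that are inner in $D$. We claim that
\begin{equation} \label{eq:three}
\lambda_t(p,q)=\min\bigl\{\lambda'(p,q),\ \
\lambda_t(p,b)+\lambda(0,q)-\ell(\tau),\ \
\lambda(p,b)+\lambda_t(0,q)-\ell(\tau)\bigr\}.
\end{equation}
The last two terms are upper bounds by Lemma~\ref{lem:lam}(a). If the shortest
path does not have length $\lambda'(p,q)$, then it meets $\tau$ at an inner
vertex $w\neq t$. Exchanging its continuation with that of $\tau$ at $w$ gives
a walk from $p$ to $b$ and a walk from $0$ to $q$, and one of them avoids $t$.
This proves \eqref{eq:three}.

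We handle the first term of \eqref{eq:three} as in (ii), with $\lambda'$ in
place of $\lambda$. In the other two terms the minimum over $p$ separates, and
is an interval query or a table entry. It remains to find
\begin{equation} \label{eq:both}
\min_{q,q'\in I'}\bigl(\lambda_t(0,q)+[q,q']+\lambda_t(q',k)\bigr),
\end{equation}
and the same minimum with $\lambda(0,q)$ in place of $\lambda_t(0,q)$.

Let $S(t,q)$ be the length of the shortest path from $0$ to $q$ in $L$ that
avoids $t$ and all later inner vertices of $\tau$. The same exchange gives
\[
\lambda_t(0,q)=\min\bigl\{S(t,q),\ \ \lambda_t(0,b)+\lambda(0,q)-\ell(\tau)\bigr\}.
\]
As a matrix in $t$ and $q$, the second term has $\delta=0$. The first has
$\delta(S)=O(N)$ by Lemma~\ref{lem:mat}(b), since it is a distance matrix in
the following plane directed graph. Replace the inner vertices of $\tau$ by a
directed path of length $0$ that leads back to $v_0$. Direct each edge from such
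a vertex $w$ to a remaining vertex of $L$ away from $w$, and add to its length
the distance from $v_0$ to $w$.

By symmetry, $\lambda_t(q',k)$ is also the minimum of two matrices with
$\delta=O(N)$. By Lemma~\ref{lem:mat}(d), the value \eqref{eq:both} is the
minimum of four matrices in $t$ and $I'$ with $\delta=O(N)$, and its variant is
the minimum of two. We store these matrices. This completes the estimator for
$t$ outside $\sigma$.

\subsection{Both terminals on the path}

Let $s=v_j$ and $t=v_{j'}$ with $0<j<j'$. The cycle $C(s,t)$ meets $\sigma$ in
a prefix, in at most one subpath between $s$ and $t$, and in at most one
subpath after $t$. A curve from $s$ to $t$ along the left side of $\sigma$
crosses the cycle once for each left port of the middle subpath. So the middle
subpath exists, and its two ports are on opposite sides. It follows that
$\kappa(s,t)$ is the minimum of the expressions
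\[
|p|+\lambda(p,x)+[x,x']+\lambda(x',k),\qquad
|p|+\lambda(p,x)+[x,x']+\lambda(x',y)+[y,y']+\lambda(y',k).
\]
Here $p$ has index less than $j$. One bracketed pair consists of a left and a
right port with indices between $j$ and $j'$, and the other pair, if present,
has indices greater than $j'$. The same curve shows that such an expression
without long edges is at least $\kappa(s,t)$ even if $C(s,t)$ does not contain
$v_0$.

Let $B$ be the smallest dyadic interval containing $j$ and $j'$, with halves
$B^-\ni j$ and $B^+\ni j'$. Let $N_B$ be the number of indices and ports in
$B$, plus the number of nonzero mixed differences of $\lambda$ between
consecutive ports of $B$. By Lemma~\ref{lem:mat}(b), $\sum_B N_B=O(N\log n)$.
So we may spend $N_B\log^{O(1)}n$ words on each $B$.

Each port of the expression lies in a maximal dyadic interval that contains
neither $j$ nor $j'$, which we call its range. This is a range of $j$ in $B^-$,
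a range of $j'$ in $B^+$, or one of $O(\log n)$ intervals outside $B$. For each
port we fix its side, and the height and the position of its range relative to
$B$, $B^-$, $B^+$, $j$ and $j'$. There are $\log^{O(1)}n$ choices, and we treat
each separately. Below, $j$ and $j'$ run over the indices that have ranges of
the chosen kind.

If the two ports of a bracket are in different ranges, then the bracket is a
difference with a known sign, and the minimization splits in two. If the ports
of the last bracket are in the same range, then we minimize over the last port,
which gives a fixed weight to the other one. So we need only minima of
\[
f(u),\qquad f(u)+\lambda(u,w)+g(w),\qquad
f(u)+\lambda(u,x)+[x,x']+\lambda(x',w)+g(w),
\]
where $f$ and $g$ are fixed functions, $x$ and $x'$ have a common range $V$,
and the other ranges are distinct. If the range of $u$ or of $w$ is outside
$B$, then it is fixed, and minimizing over that port leads to a shorter form.
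If no range is in $B^-$, or none is in $B^+$, then the minimum depends on one
index and we tabulate it. In the remaining case of the second form, two
applications of Lemma~\ref{lem:mat}(d) show that the minimum is a matrix in $j$
and $j'$ with $\delta=O(N_B)$.

In the third form, let $M$ be obtained by minimizing $f(u)+\lambda(u,x)$ over
the range of $u$, and let $M'$ be obtained by minimizing $\lambda(x',w)+g(w)$
over the range of $w$. Each is a matrix in one port and one of $j$ and $j'$,
with $\delta=O(N_B)$. If $u$ and $w$ are in the same half of $B$, then $V$ is
in the other half, and Lemma~\ref{lem:mat}(d) again gives a matrix in $j$ and
$j'$ with $\delta=O(N_B)$.

Otherwise, say $u$ is in $B^-$ and $w$ is in $B^+$. Fix $V$, and let $M_V$ and
$M'_V$ be the submatrices that belong to it. We need
\[
P_V(j,j')=\min_{x,x'\in V}\bigl(M_V(j,x)+[x,x']+M'_V(x',j')\bigr).
\]
After reversing the order of $j$ or $j'$ if necessary, this is a product of
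three Monge matrices. We claim that
$\delta(P_V)=O(1+\delta(M_V)+\delta(M'_V))$. Divide the ports $x$ into at most
$1+\delta(M_V)$ blocks, within which the columns of $M_V$ differ by constants,
and divide the ports $x'$ similarly. Move these constants into the middle
matrix, and minimize it over the blocks. A mixed difference of the new middle
matrix is zero unless the two consecutive blocks of $x$ and the two consecutive
blocks of $x'$ interleave along $\sigma$. The number of such pairs is linear in
the number of blocks, so the claim follows from Lemma~\ref{lem:mat}(c).

If $V$ is outside $B$, then there is one matrix $P_V$, and we store it. If $V$
is in $B^-$, then each $j$ belongs to one $V$, and the values $\delta(P_V)$ sum
to $O(N_B)$. We store the first column of each $P_V$ explicitly. In its first
row, the optimal $x'$ is monotone in $j'$. So for each $x'\in V$ we store the
interval of $j'$ for which it is optimal and the value of the first two terms,
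and we read the third term from $M'$. Now Lemma~\ref{lem:mat}(a) applies. The
case where $V$ is in $B^+$ is symmetric. This completes the proof of
Lemma~\ref{lem:pin}.

\section{Splitting the queries} \label{sec:split}

Fix an outer face of $H$. A \emph{family} is a multiset $Q$ of at most $n^2$
ordered pairs $q=(s,t)$, such that $C(q)$ exists and $s$ is inside it. A
\emph{host} for the first terminal is a shortest path that contains the first
terminal of every pair in $Q$. A host for the second terminal is defined in the
same way.

Let $\eta=1/(c_0\log^4 n)$ and $\epsilon=\eta^2/(c_0\log n)$, where $c_0$ is a
large constant. We call $Q$ \emph{crowded} if, for independent uniformly random
$q,q'\in Q$, the cycle $C(q)$ contains a terminal of $q'$ with probability at
least $\epsilon$.

\begin{lemma} \label{lem:crowd}
Let $Q$ be a crowded family, given with hosts for zero, one or two of its
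terminals. Then $Q$ has a subfamily of size $\Omega(\epsilon^3|Q|)$ that is
answered by a small estimator, or that has a host for a terminal that had none.
\end{lemma}
\begin{proof}
For one of the two terminals, the distribution $\mu$ of this terminal in a
random pair satisfies $\mathrm{E}_q[\mu(C(q))]\geq\epsilon/2$.

Suppose that this terminal has a host $\sigma$. Then some vertex $v$ of
$\sigma$ lies on $C(q)$ for at least $\epsilon|Q|/2$ pairs. We answer all of
them by applying Lemma~\ref{lem:pin} to the two subpaths of $\sigma$ that start
at $v$.

Suppose that it has no host. For each $q=(s,t)$ choose a subpath $P_q$ of
$C(q)$ that is a shortest path in $H-\{s,t\}$, with
$\mu(P_q)\geq\mu(C(q))/2$. Choose $q$ uniformly, and choose $u$, $v$, $w$
independently from $\mu$. By convexity, with probability at least
$\gamma=(\epsilon/4)^3/3$ all three vertices are on $P_q$ and $v$ is on the
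subpath from $u$ to $w$. Fix $u$ and $w$ for which this event has conditional
probability at least $\gamma$, and let $\pi$ be the shortest path from $u$ to
$w$ in $H$.

Whenever the event occurs, either $\pi$ contains a terminal of $q$, or $\pi$ is
a subpath of $P_q$ and contains $v$. If the second alternative has probability
at least $\gamma/2$, then $\mu(\pi)\geq\gamma/2$, and $\pi$ is the new host.
Otherwise, at least $\gamma|Q|/2$ pairs $q$ have a terminal on $\pi$ and have
$u$ on $C(q)$. We answer them by applying Lemma~\ref{lem:pin} to $\pi$.
\end{proof}

When the family is not crowded, its cycles rarely cross. We can then divide it
in two, after discarding a few pairs.

\begin{lemma} \label{lem:split}
Let $Q$ be a family of at least two pairs that is not crowded. Then $Q$ has
disjoint subfamilies $Q_1$ and $Q_2$ of one of the following kinds.
\begin{enumerate}
\item[(a)] No face is inside both a cycle of $Q_1$ and a cycle of $Q_2$. Each
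subfamily has at most $3|Q|/4$ pairs, and $O(\sqrt\eta\,|Q|\log n)$ pairs are
in neither.
\item[(b)] For some cycle $Z$ of $Q$, no cycle of $Q_1$ has an edge strictly
outside $Z$, no cycle of $Q_2$ has an edge strictly inside $Z$, and no terminal
of $Q_1$ or $Q_2$ is on $Z$. Each subfamily has at most $(1-\eta/4)|Q|$ pairs,
and at most $8\epsilon|Q|/\eta$ pairs are in neither.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that two pairs \emph{conflict} if the cycle of one contains a terminal of
the other. Two random pairs conflict with probability at most $2\epsilon$. By
Lemma~\ref{lem:cross}, if they do not conflict, then the insides of their
cycles are disjoint or nested. Write $q\prec q'$ if the inside of $C(q)$ is
contained in the inside of $C(q')$, and order pairs with equal cycles
arbitrarily, so that $\prec$ is a strict partial order.

First suppose that $q\prec q'$ has probability at most $\eta$. The intersection
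graph of the insides is a string graph with at most $2\eta|Q|^2$ edges.
Lee~\cite{L17}, improving on Matou\v{s}ek~\cite{M14}, proved that a string
graph with $e$ edges has a $2/3$-balanced vertex separator of size
$O(\sqrt e)$. The algorithm of Leighton and Rao~\cite{LR99} therefore finds a
$3/4$-balanced separator of size $O(\sqrt\eta\,|Q|\log n)$. This gives (a).

Otherwise, let $A$ be the set of pairs $q'$ such that at least $\eta|Q|/2$
pairs satisfy $q\prec q'$. Then $|A|\geq\eta|Q|/2$. Consider the first
$\lceil|A|/2\rceil$ members of $A$ in a linear extension of $\prec$. One of
them, $q'$, conflicts with at most $8\epsilon|Q|/\eta$ pairs. Discard these
pairs, and let $Z=C(q')$. Let $Q_1$ consist of the remaining pairs with
$q\prec q'$, and let $Q_2$ consist of the rest. Then $Q_2$ misses at least
$\eta|Q|/2$ pairs, and $Q_1$ misses $q'$ and all later members of $A$. This
gives (b).
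\end{proof}

\section{The oracle} \label{sec:oracle}

We combine the two lemmas of Section~\ref{sec:split} in a recursion, which
calls itself with an additional host at most twice.

\begin{lemma} \label{lem:main}
Every family is answered by a small estimator.
\end{lemma}
\begin{proof}
We prove this for families given with two hosts, then with one host, and then
with none. By Lemma~\ref{lem:crowd} and the previous step, we may assume that
in every crowded family with the current number of hosts, an
$\Omega(\epsilon^3)$ fraction of the pairs is answered by a small estimator. It
suffices to answer half of $Q$, since we can repeat the construction
$O(\log n)$ times.

\emph{Construction.} We build a binary tree. A node $\nu$ has a subfamily
$Q_\nu$, which is $Q$ at the root. Let $U_\nu$ be the union of the cycles of
$Q_\nu$. Let $H_\nu$ be the union of $U_\nu$ and the hosts, in reduced form,
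with the ends of the hosts marked. The images of the pairs of $Q_\nu$ form a
family in $H_\nu$, with the same cycles and the same hosts.

At $\nu$ we store a Gomory--Hu tree of the dual of $U_\nu$, with a structure
for the minimum on a tree path. It answers the pairs that have neither terminal
on $U_\nu$, and we remove them. As long as the remaining family is crowded in
$H_\nu$, we store a small estimator for $H_\nu$ and remove the
$\Omega(\epsilon^3)$ fraction that it answers. This stops after
$O(\epsilon^{-3}\log n)$ rounds. If at most one pair remains, we store its
value. Otherwise we create two children by Lemma~\ref{lem:split}. We store the
maps from the vertices of $H_\nu$ to those of the children, and the position of
each vertex relative to $U_\nu$ and to the split.

The depth of the tree is $d=O(\eta^{-1}\log n)$. A pair passes through
$O(\log n)$ splits of kind (a). So the fraction of discarded pairs is
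$O(\sqrt\eta\log^2n)+O(d\epsilon/\eta)$, which is at most $1/2$ when $c_0$ is
large.

\emph{Size.} Orient every cycle so that its inside is on its left. A directed
edge of $H$ is \emph{fresh} at $\nu$ if a cycle of $Q_\nu$ uses it, and the
edge is not on the cycle $Z$ of a split at a proper ancestor of $\nu$. A
directed edge is fresh in at most one child of a node, and only if it is fresh
at the node. For a split of kind (a) this holds because the face on its left is
inside the cycle, and for a split of kind (b) because the children share only
edges of $Z$. So each directed edge is fresh in at most one node of each depth.

Every edge of $U_\nu$ and of the hosts is fresh in some direction, or lies on
one of at most $d$ cycles $Z$ and two hosts. Any two of these cycles and hosts
meet in $O(1)$ subpaths, by Lemma~\ref{lem:iso}. Therefore, if $\nu$ has $a$
fresh edges, then $|H_\nu|=O(a+d^2)$. When $a=0$ we stop the recursion and
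store a table of all the values of $H_\nu$. There are then $O(|H|)$ nodes of
each depth, and the sizes of the graphs $H_\nu$ sum to $O(d^3|H|)$. Each node
stores $|H_\nu|\log^{O(1)}n$ words.

\emph{Query.} We start at the root, and return the least value given by the
structures of the nodes that we visit. We continue from a node $\nu$ only if at
least one terminal is on $U_\nu$. At a split of kind (a), we go to the child
that has a cycle with the first terminal inside it, if there is one. At a split
of kind (b), we stop if a terminal is on $Z$, and otherwise we go to both
children. A pair that was not discarded reaches the node that answers it.

A terminal that is not on $Z$ lies on $U_\nu$ for at most one of the two
children. Hence each terminal lies on $U_\nu$ for at most one visited node of
each depth. We continue from at most two nodes of each depth, and so the query
visits $O(d)$ nodes.
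\end{proof}

We apply Lemma~\ref{lem:main} to the graph $H$ of Lemma~\ref{lem:kn}, which has
size $O(n)$, and to the family of all pairs of vertices of $G$. A query does
not know which terminal is inside the cycle, so it tries both orders and takes
the smaller value.

Every step of the construction takes polynomial time. The cycles and the
optimal regions are minimum cuts in dual graphs, the matrices have polynomial
size, and the vertices in Lemma~\ref{lem:crowd} can be found by trying all
possibilities. The perturbation needs polynomially many bits. We have proved
the following theorem.

\begin{theorem}
Let $G$ be an undirected planar graph with $n$ vertices and positive vertex and
edge capacities. In polynomial time we can construct a data structure of
$n\log^{O(1)}n$ words that, given two vertices $s$ and $t$, returns in
$\log^{O(1)}n$ time the value of the maximum flow from $s$ to $t$, subject to
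the capacities of the edges and of the vertices other than $s$ and $t$.
\end{theorem}

Thus in undirected planar graphs, vertex capacities increase the size and the
query time of a minimum cut oracle by at most polylogarithmic factors. We have
not shown the same for the construction time, because our recursion starts from
the minimum cuts of all pairs. The proof also does not extend to directed
graphs, where Lemmas~\ref{lem:iso} and~\ref{lem:cross} are not available.

\end{document}
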